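# TiltAPT: An Adaptive Algorithm for Fixed-Budget Stochastic Convex Optimization with Unknown Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonsmooth stochastic convex optimization with a budget of $T$ subgradient queries, when the objective grows like $\lambda\|x-x^*\|^\kappa$ around its minimizer and neither $\lambda$ nor $\kappa$ is known. Existing adaptive methods miss the optimal rate by a factor that increases with $T$. We show that in Euclidean space this loss is unnecessary. Our algorithm, TiltAPT, tests candidate scales by adding linear tilts to the objective. It attains the optimal rate for all $\lambda>0$ and $\kappa>1$ simultaneously, in every dimension, given only a bound $G^2$ on the second moment of the oracle. In particular, its expected error on a $\mu$-strongly convex objective is $O(G^2/(\mu T))$ without knowledge of $\mu$. We also give versions for high-probability guarantees and for monotone variational inequalities.

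## 1 Introduction

The accuracy of stochastic subgradient methods depends on how fast the objective rises away from its minimizer. Suppose that

$$f(x)-f(x^*)\ge\lambda\|x-x^*\|^\kappa\quad\text{for all feasible }x,\qquad \kappa>1. \tag{1}$$

The optimal error after $T$ queries then has order $T^{-\kappa/(2\kappa-2)}$, which is $1/T$ for strongly convex functions. The classical methods that reach this rate use $\lambda$ and $\kappa$ to set their step sizes.

Juditsky and Nesterov (2014) removed the need to know these parameters by trying about $\log T$ scales and giving each an equal share of the budget. This replaces $T$ by $T/\log T$ in the rate. For strongly convex functions, Carmon and Hinder (2022) reduced the loss to iterated logarithms, with high probability. As far as we know, it has remained open whether some unbounded factor is unavoidable, even for $\kappa=2$.

Our alternative to the equal split has a parallel in thresholding bandits. APT (Locatelli et al., 2016) and its linear version LinearAPT (Wu, Tsai and Lin, 2024) keep the quantity $\sqrt{\text{pulls}}\times\text{gap}$ level across arms. They pay for the sum $H=\sum_i\Delta_i^{-2}$ of inverse squared gaps without knowing it. In this analogy the arms are scales, and the gap of a scale is the slope of $f$ at that distance from $x^*$. Under (1) these gaps form a geometric sequence, so $H$ is comparable to its largest term.

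The obstacle is that a short run of a subgradient method does not reveal such a gap, because $f$ may be nearly flat in a direction that the run has not seen. We overcome this by finding one direction at high precision and amplifying it into a linear tilt, whose effect can be tested cheaply.

The paper makes the following contributions:

- We introduce TiltAPT and prove an instance-dependent bound on its expected error. Under (1), the bound equals the optimal rate up to a factor that depends only on $\kappa$ and is universal for $\kappa\ge2$.
- We extend the result, again with no logarithm of $T$, to high-probability guarantees and to monotone variational inequalities.

## 2 Related Works

Table 1 places our result among the guarantees known to us.

| | Strong convexity | General exponent $\kappa$ |
|---|---|---|
| Parameters known | Hazan and Kale (2014); Rakhlin et al. (2012) | Juditsky and Nesterov (2014); Ramdas and Singh (2013a) |
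| Unknown, loss grows with $T$ | Cutkosky and Orabona (2018); Carmon and Hinder (2022) | Juditsky and Nesterov (2014); Asi, Levy and Duchi (2021) |
| Unknown, constant loss | This paper | This paper |

*Table 1: Results on nonsmooth stochastic convex optimization under growth conditions.*

### 2.1 Known Growth

For $\mu$-strongly convex objectives, the rate $G^2/(\mu T)$ is attained by Hazan and Kale (2014) and Rakhlin et al. (2012), and it is minimax optimal (Agarwal et al., 2012). Ramdas and Singh (2013a) show that the minimax rate under (1) is $\Theta(T^{-\kappa/(2\kappa-2)})$ for each $\kappa>1$. These lower bounds apply to algorithms that know the parameters, and they are the benchmark for our claims of optimality.

### 2.2 Unknown Growth

Adaptive schemes related to that of Juditsky and Nesterov appear in Ramdas and Singh (2013b), Liu et al. (2018) and Asi, Levy and Duchi (2021). Zhu et al. (2016) adapt to a local modulus of continuity in dimension one. All of these guarantees carry logarithmic factors, as do those obtained through online learning (Cutkosky and Orabona, 2018). Iterate averaging adapts to curvature under additional smoothness assumptions (Polyak and Juditsky, 1992; Bach, 2014).

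The closest algorithm is that of Carmon and Hinder (2022), which bisects over step sizes according to how far the iterates move. Carmon and Hinder (2024) prove that adapting to an unknown initial distance has an unbounded price. Our result shows that unknown growth behaves differently.

### 2.3 Thresholding Bandits and Proximal Tools

Locatelli et al. (2016) and Wu, Tsai and Lin (2024) use the allocation principle above, together with the device of arguing from the last pull of one helpful arm. Our preset run lengths resemble the former, and our proof of Lemma 3 the latter. Threshold learning was connected to convex optimization earlier by Ramdas and Singh (2013a,b).

Our outer loop is an inexact proximal point method (Rockafellar, 1976). Estimating proximal points by stochastic subgradient steps is standard; see Asi, Carmon et al. (2021). The rule that combines repeated estimates is due to Nemirovski and Yudin (1983), and was used with proximal steps by Davis et al. (2021). The relation between linear tilts and growth comes from the theory of tilt stability (Poliquin and Rockafellar, 1998). Our new ingredient is the tilted test and its analysis in Lemmas 2 and 3.

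## 3 Problem Definition

| Symbol | Meaning |
|---|---|
| $\mathcal X$, $D$, $\Pi$ | Feasible set, its diameter, and projection onto it |
| $T$, $G$ | Budget and oracle bound |
| $x^*$, $f^*$ | A fixed minimizer and the minimum value |
| $P_h(z)$ | Proximal point of $z$ with parameter $h$ |
| $\Delta(x)$ | Gap of the point $x$ |
| $\omega(s)$ | Largest distance from $x^*$ at which the gap can be at most $s$ |
| $D_T$ | Effective diameter at budget $T$ |
| $s_j$, $n_j$ | Slope and run length at level $j$ |
| $x_k$, $r_k$ | Center and radius when $k$ rounds remain |

*Table 2: Notation.*

### 3.1 Stochastic Convex Optimization

Let $\mathcal X\subset\mathbb R^d$ be a known compact convex set with Euclidean diameter $D>0$, and let $f:\mathcal X\to\mathbb R$ be convex. Write

$$\partial f(x)=\{v: f(y)\ge f(x)+\langle v,y-x\rangle\ \text{ for all }y\in\mathcal X\}.$$

A query at $x\in\mathcal X$ returns a vector $g$ such that, conditionally on the past,

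$$\mathbb E[g]\in\partial f(x),\qquad \mathbb E\|g\|^2\le G^2 .$$

In particular, $f$ is $G$-Lipschitz. The learner knows $G$, makes at most $T$ queries and outputs $\hat x\in\mathcal X$. Its loss is $f(\hat x)-f^*$.

For $z\in\mathbb R^d$ and $h>0$, the proximal point is

$$P_h(z)=\arg\min_{y\in\mathcal X}\Big\{f(y)+\frac{\|y-z\|^2}{2h}\Big\}.$$

### 3.2 Gaps and Complexity

Fix a minimizer $x^*$. Set $\Delta(x^*)=0$, and for $x\ne x^*$ and $s\ge0$ define

$$\Delta(x)=\frac{f(x)-f^*}{\|x-x^*\|},\qquad \omega(s)=\sup\{\|x-x^*\|:x\in\mathcal X,\ \Delta(x)\le s\}.$$

We measure the difficulty of an instance by its effective diameter,

$$D_T=\sup_{x\in\mathcal X}\ \|x-x^*\|\exp\Big\{-\frac1{205}\Big(\frac{T\Delta(x)^2}{G^2}\Big)^{1/4}\Big\}.$$

Points whose gap is far above the noise level $G/\sqrt T$ contribute little to $D_T$.

In the algorithm, the lemmas and all proofs, we divide the objective and the oracle by $G$, so that $G=1$. We use three standard facts.

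- **(F1)** If $v\in\partial f(p)$ and $v'\in\partial f(p')$, then $\langle v-v',p-p'\rangle\ge0$.
- **(F2)** If $p=P_h(z)$, then $(z-p)/h\in\partial f(p)$. Moreover, $p=\Pi(z-hv)$ for some $v\in\partial f(p)$ with $\|v\|\le1$.
- **(F3)** If $v\in\partial f(p)$, then $\Delta(p)\|p-x^*\|\le\langle v,p-x^*\rangle$. Hence $\Delta(p)\le\|v\|$ and $\|p-x^*\|\le\omega(\|v\|)$.

The second part of (F2) is the optimality condition for $P_h(z)$, written for the convex 1-Lipschitz extension $x\mapsto\min_{y\in\mathcal X}\{f(y)+\|x-y\|\}$. Every point has a subgradient of norm at most one, so (F3) gives $\Delta\le1$. Therefore $\omega(s)=\max_x\|x-x^*\|\ge D/2$ for $s\ge1$.

## 4 Algorithm

> **Algorithm 1: TiltAPT**
>
> 1. Choose any $x_N\in\mathcal X$ and set $r_N\gets D$.
> 2. For rounds $k=N,N-1,\dots,1$:
>    - **Move.** Let $x_{k-1}$ be the projection of $\mathrm{Pull}(x_k,r_k,k)$ onto the ball $B(x_k,r_k)$. Set $u\gets(x_{k-1}-x_k)/r_k$.
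>    - **Test.** Set $R\gets D$. For levels $j=N,N-1,\dots,k$: if $\|\mathrm{Pull}(x_{k-1}+Ru,\,R,\,j)-x_{k-1}\|<R/5$, set $R\gets R/2$; otherwise keep $R$.
>    - **Update.** Set $r_{k-1}\gets\max\{r_k/2,\ 2R\}$.
> 3. Starting at $x_0$, take $n=\lceil T/2\rceil$ projected stochastic subgradient steps of size $r_0/\sqrt n$. Output the average $\hat x$ of the $n$ query points.

### 4.1 TiltAPT

The levels depend only on the budget. For integers $j\ge0$, let

$$s_j=\frac{10^4(j+3)^2}{\sqrt T},\qquad n_j=\Big\lceil\Big(\frac{2304}{s_j}\Big)^2\Big\rceil,\qquad N=\min\{j\ge0:s_j\ge1\}.$$

Note that $s_j\le s_{j+1}\le2s_j$. High levels are coarse and cheap, while low levels are precise and expensive. If $N=0$, step 2 is empty.

The subroutine $\mathrm{Pull}(z,r,j)$ estimates $P_h(z)$ for $h=r/s_j$. One *run* computes

$$y_1=\Pi(z),\qquad y_{t+1}=\Pi\Big(\frac{t\,y_t+z-h\,g_t}{t+1}\Big),\quad t=1,\dots,n_j, \tag{2}$$

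where $g_t$ is the oracle's answer at $y_t$, and returns $y_{n_j+1}$. With $m=8j$, the subroutine performs $2m-1$ runs. It returns the result that is the center of the smallest ball containing $m$ of the results.

All pulls return points of $\mathcal X$. The new center $x_{k-1}$ lies on the segment from $x_k$ to such a point. Hence $x_{k-1}\in\mathcal X$ and $\|u\|\le1$ always hold.

To interpret a test, put $x=x_{k-1}$. The point it estimates minimizes

$$f(y)-s_j\langle u,y\rangle+\frac{s_j}{2R}\|y-x\|^2 .$$

The test therefore asks whether a tilt of strength at most $s_j$ moves the solution a distance comparable to $R$. If it does not, the arm $R$ is classified as too large, and testing passes to $R/2$. If it does, the same arm is pulled again with longer runs.

### 4.2 Theoretical Bound

Call $\mathrm{Pull}(z,r,j)$ *accurate* if its output is within $r/96$ of $P_{r/s_j}(z)$. Call the radius $r_k$ *valid* if

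$$\|P_{r_k/s_k}(x_k)-x_k\|\le r_k .$$

By (F2), validity implies that this proximal point has a subgradient of norm at most $s_k$. For $0\le k\le N$, define

$$W_k=\max_{k\le j\le N}2^{k-j}\,\omega(2s_j).$$

Then $W_{k+1}\le2W_k$ and $W_N=\max_x\|x-x^*\|\ge D/2$.

The analysis rests on three lemmas, proved in Appendix B. The first controls the noise. The other two show that the tests select a radius that is neither too small nor too large.

**Lemma 1.** *Conditionally on the past, a pull of level $j$ is accurate with probability at least $1-2^{-16j}$. TiltAPT makes at most $T$ queries.*

**Lemma 2.** *If $r_k$ is valid and all pulls of round $k$ are accurate, then $r_{k-1}$ is valid.*

**Lemma 3.** *Let $1\le k\le i\le N$. If the tests of levels $N,\dots,i$ in round $k$ are accurate, then the final value of $R$ in that round satisfies*

$$R\le12\max\{\|x_{k-1}-x^*\|,\ W_i\}.$$

Our main result needs no growth assumption. Throughout, $C=4\cdot10^8$.

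**Theorem 1.** *For every instance of Section 3.1 and every $T\ge1$, TiltAPT satisfies*

$$\mathbb E[f(\hat x)]-f^*\le C\,\frac{G\,D_T}{\sqrt T}.$$

The proof is in Appendix A. The following three results are proved in Appendix C.

**Corollary 1.** *Suppose that (1) holds for some $\lambda>0$ and $\kappa>1$, and put $q=1/(\kappa-1)$. Then*

$$\mathbb E[f(\hat x)]-f^*\le C\,(151q)^{2q}\Big(\frac{G^2}{\lambda^{2/\kappa}\,T}\Big)^{\frac{\kappa}{2\kappa-2}}.$$

*For $\kappa\ge2$, the factor $(151q)^{2q}$ is at most $151^2$.*

**Theorem 2.** *Suppose that $\|g\|\le G$ almost surely. Let $\delta\in(0,1)$ and $L=\lceil\log(2/\delta)\rceil$. Run TiltAPT with $s_j=10^4(j+3)^2\sqrt{L/T}$ and $m=8jL$, and project onto $\mathcal X\cap B(x_0,r_0)$ in step 3. It makes at most $T$ queries, and with probability at least $1-\delta$,*

$$f(\hat x)-f^*\le C\,G\sqrt{L/T}\;D_{T/L}.$$

**Theorem 3.** *Let $F:\mathcal X\to\mathbb R^d$ be continuous and monotone, and let $x^*\in\mathcal X$ satisfy $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal X$. Suppose that the oracle has conditional mean $F(x)$ and conditional second moment at most $G^2$. Define $D_T$ using the gap $\Delta(x)=\langle F(x),x-x^*\rangle/\|x-x^*\|$. Then the last center of TiltAPT satisfies*

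$$\big(\mathbb E\|x_0-x^*\|^2\big)^{1/2}\le1000\,D_T .$$

### 4.3 Analysis

Table 3 compares the factors by which adaptive methods exceed the optimal rate, as functions of $T$.

| Method | Exponents | Excess factor | Guarantee |
|---|---|---|---|
| Juditsky and Nesterov (2014) | $\kappa\ge2$ | $(\log T)^{\kappa/(2\kappa-2)}$ | Expectation |
| Carmon and Hinder (2022) | $\kappa=2$ | Polynomial in $\log\log T$ | High probability |
| TiltAPT | $\kappa>1$ | $O(1)$ | Both |

*Table 3: The cost of not knowing the growth parameters.*

The thresholding interpretation explains why no logarithm appears. Give the arm $R$ the gap

$$\Delta_R=\inf\{\Delta(x):\|x-x^*\|\ge R/12\}.$$

The proof of Lemma 3 shows that an accurate test discards any $R>12\|x_{k-1}-x^*\|$ once $2s_j<\Delta_R$. This holds as soon as $\sqrt{n_j}\,\Delta_R$ exceeds a universal constant, which resembles the APT criterion. Arms with large gaps are therefore resolved by short runs, and the long runs are left for the difficult arms.

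Lemma 2 explains why one tilt direction per round is enough. The move step finds a small subgradient, and any long direction of comparably steep descent must be correlated with its negative. Tilting along that direction exposes the length of the descent even to a coarse test.

Each query requires one projection and $O(d)$ arithmetic operations. Comparing the runs within pulls takes $O(d\sum_{j\le N}j^3)=O(dT)$ further operations. No function values are used.

## 5 Examples

Our constants were chosen to keep the proofs short and are too large for practical use, so we report no numerical experiments. The following cases illustrate the bounds instead. The algorithm is the same in all of them.

**No growth.** Since $D_T\le D$, the error is always $O(GD/\sqrt T)$.

**Strong convexity.** A $\mu$-strongly convex function satisfies (1) with $\kappa=2$ and $\lambda=\mu/2$. The expected error is $O(G^2/(\mu T))$, uniformly in $\mu$, $T$, $D$ and $d$.

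**Local growth.** Suppose that (1) holds only within distance $\rho$ of $x^*$. By convexity, $\Delta(x)\ge\lambda\rho^{\kappa-1}$ outside that ball. Corollary 1 then holds with the additional term

$$\frac{CGD}{\sqrt T}\exp\Big\{-\frac1{205}\Big(\frac{T\lambda^2\rho^{2\kappa-2}}{G^2}\Big)^{1/4}\Big\}.$$

**Strongly monotone operators.** If $F$ is $\mu$-strongly monotone, then $\Delta(x)\ge\mu\|x-x^*\|$. Theorem 3 gives $\mathbb E\|x_0-x^*\|^2=O(G^2/(\mu^2T))$ without knowledge of $\mu$.

## 6 Conclusion

In Euclidean stochastic convex optimization, not knowing the modulus or the exponent of growth costs only a constant factor. TiltAPT achieves this by testing candidate scales through linear tilts.

Several questions remain. We assume that $G$ is known, and we do not treat the general norms covered by Juditsky and Nesterov. Our fast rates require growth around a single point, because a tilt can move freely inside a large set of minimizers. At the endpoint $\kappa=1$, Theorem 1 gives a stretched-exponential rate that we do not claim is optimal.

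## Appendix A: Proof of Theorem 1

We locate the coarsest level at which an error occurs, analyze the rounds above and below that level, and then average over it.

**Step 1: The coarsest inaccurate level.** Let $J$ be the largest level of an inaccurate pull in the whole execution, with $J=0$ if all pulls are accurate. Level $j$ is used in one move and in $j$ tests. By Lemma 1, for $j\ge1$,

$$\mathbb P(J=j)\le(j+1)2^{-16j}\le2^{-15j}.$$

Consequently,

$$\mathbb E[a^J]\le\frac1{1-a\,2^{-15}}\qquad\text{for }1\le a<2^{15}. \tag{3}$$

**Step 2: Rounds above $J$.** We claim that for $J\le k\le N$,

$$r_k\text{ is valid},\qquad r_k\le96W_k,\qquad\|x_k-x^*\|\le4W_k. \tag{4}$$

This holds at $k=N$, because $r_N=D\le2W_N$ and $\|x_N-x^*\|\le W_N$.

Suppose it holds at some $k>J$. Round $k$ uses only levels at least $k$, so all its pulls are accurate. By Lemma 2, $r_{k-1}$ is valid.

The point $x^\circ=P_{r_k/s_k}(x_k)$ has a subgradient of norm at most $s_k$. By (F3), $\|x^\circ-x^*\|\le\omega(s_k)\le W_k$. Since $x^\circ\in B(x_k,r_k)$, projecting onto this ball does not increase the distance to $x^\circ$. Hence

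$$\|x_{k-1}-x^*\|\le r_k/96+W_k\le2W_k\le4W_{k-1}.$$

Lemma 3 with $i=k$ now gives $R\le24W_k$. Thus $r_{k-1}\le48W_k\le96W_{k-1}$, which proves (4).

**Step 3: The remaining rounds.** For $0\le k\le J$, put

$$M_k=\max\{r_k,\ \|x_k-x^*\|,\ W_J\}.$$

Consider a round $1\le k\le J$. Whatever the pulls return,

$$\|x_{k-1}-x^*\|\le\|x_k-x^*\|+r_k\le2M_k .$$

If $J<N$, the tests of levels above $J$ are still accurate. Lemma 3 with $i=J+1$, together with $W_{J+1}\le2W_J$, gives $R\le24M_k$. If $J=N$, the same bound follows from $R\le D\le2W_N$.

Therefore $M_{k-1}\le48M_k$. By (4), $M_J\le96W_J\le96\cdot2^JW_0$. It follows that

$$\max\{r_0,\|x_0-x^*\|\}\le96^{J+1}W_0. \tag{5}$$

Now let $y=P_{r_J/s_J}(x_J)$. Since $r_J$ is valid, (F2) and (F3) give

$$f(y)-f^*\le s_J\,\omega(s_J)\le s_JW_J\le4^Js_0W_0. \tag{6}$$

The update rule ensures that $r_k\le2^kr_0$ for every $k$. Hence

$$\|x_0-y\|\le r_J+\sum_{k=1}^Jr_k\le3\cdot2^Jr_0. \tag{7}$$

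**Step 4: The final run.** Condition on everything before step 3 of the algorithm. This fixes $J$, $y$, $x_0$ and $r_0$. Let $z_1=x_0,z_2,\dots,z_n$ be the query points, and let $\eta=r_0/\sqrt n$. Expanding $\|z_{t+1}-y\|^2\le\|z_t-\eta g_t-y\|^2$ and summing gives

$$\sum_{t=1}^n\langle g_t,z_t-y\rangle\le\frac{\|x_0-y\|^2}{2\eta}+\frac\eta2\sum_{t=1}^n\|g_t\|^2. \tag{8}$$

Take conditional expectations and use convexity, (7) and $n^{-1/2}\le s_0$:

$$\mathbb E[f(\hat x)\mid\text{past}]-f(y)\le\frac{(9\cdot4^J+1)\,r_0}{2\sqrt n}\le5\cdot4^Js_0r_0 .$$

By (5) and (6), the conditional expected loss is at most $481\cdot384^Js_0W_0$. Applying (3) gives

$$\mathbb E[f(\hat x)]-f^*\le500\,s_0W_0 .$$

It remains to bound $W_0$. If $\Delta(x)\le2s_j$, then

$$\frac{(T\Delta(x)^2)^{1/4}}{205}\le\frac{142\,(j+3)}{205}\le(j+3)\log2 .$$

Thus $2^{-j}\|x-x^*\|\le8D_T$ for every such $x$, and so

$$W_0\le8D_T. \tag{9}$$

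Since $s_0=9\cdot10^4/\sqrt T$, the expected loss is at most $3.6\cdot10^8D_T/\sqrt T$. ∎

## Appendix B: Proofs of the Lemmas

### Proof of Lemma 1

Let $p=P_h(z)$, and take $v$ from (F2). The vector $z-hv-p$ lies in the normal cone of $\mathcal X$ at $p$. Therefore, for every $t\ge0$,

$$p=\Pi\Big(\frac{tp+z-hv}{t+1}\Big).$$

Compare this with (2). Since $\Pi$ is nonexpansive, $\|y_1-p\|\le h$ and

$$(t+1)\|y_{t+1}-p\|\le\|t(y_t-p)-h(g_t-v)\|.$$

By (F1), $\mathbb E\langle g_t-v,y_t-p\rangle\ge0$. Also $\mathbb E\|g_t-v\|^2\le4$. Hence

$$(t+1)^2\,\mathbb E\|y_{t+1}-p\|^2\le t^2\,\mathbb E\|y_t-p\|^2+4h^2 .$$

Summing over $t$ and using $h=r/s_j$,

$$\mathbb E\|y_{n_j+1}-p\|^2\le\frac{4h^2}{n_j}\le\Big(\frac r{1152}\Big)^2 .$$

Call a run good if it ends within $r/288$ of $p$. By Markov's inequality, each run is bad with conditional probability at most $1/16$. The probability that at least $m$ of the $2m-1$ runs are bad is therefore at most

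$$\binom{2m-1}{m}16^{-m}\le4^{-m}.$$

For $m=8j$, this bound equals $2^{-16j}$.

Otherwise, at least $m$ runs are good. Each good result then has $m$ results within distance $2r/288$, so the selected result does too. One of those $m$ results is good. The selected result is thus within $3r/288=r/96$ of $p$.

For the budget, note that $s_j<2$ when $1\le j\le N$, so $n_j\le1.01(2304/s_j)^2$. The number of queries in step 2 is

$$\sum_{j=1}^N(j+1)(16j-1)\,n_j\le\frac{16\cdot1.01\cdot2304^2}{10^8}\,T\sum_{j\ge1}\frac1{(j+3)^2}\le0.3\,T .$$

This integer is at most $\lfloor T/2\rfloor$, and step 3 uses $\lceil T/2\rceil$ queries. ∎

### Proof of Lemma 2

Write $\gamma=1/96$, $x=x_{k-1}$, $x^\circ=P_{r_k/s_k}(x_k)$ and $u^\circ=(x^\circ-x_k)/r_k$. Validity of $r_k$, accuracy of the move and (F2) give

$$\|u^\circ\|\le1,\qquad\|x-x^\circ\|\le\gamma r_k,\qquad\|u-u^\circ\|\le\gamma,\qquad-s_ku^\circ\in\partial f(x^\circ).$$

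Suppose that $r_{k-1}$ is not valid. Then

$$P_{r_{k-1}/s_{k-1}}(x)=x+\ell w$$

for a unit vector $w$ and a length $\ell$ with $r_k/2\le r_{k-1}<\ell\le D$. By (F2),

$$-\sigma w\in\partial f(x+\ell w),\qquad\text{where }\ \sigma=\frac{\ell\,s_{k-1}}{r_{k-1}}>s_{k-1}\ge\frac{s_k}2 .$$

The argument below is deterministic, so it does not matter that $\ell$ and $w$ depend on the outcomes of the tests.

*The direction $u$ is correlated with $w$.* We can write $x+\ell w-x^\circ=\ell(w+e)$ with $\|e\|\le2\gamma$. Applying (F1) at $x+\ell w$ and $x^\circ$ gives

$$\langle s_ku^\circ-\sigma w,\ w+e\rangle\ge0 .$$

Hence $s_k(\langle u^\circ,w\rangle+2\gamma)\ge\sigma(1-2\gamma)\ge s_k(\tfrac12-\gamma)$, and therefore

$$\langle u,w\rangle\ge\tfrac12-4\gamma=\tfrac{11}{24}. \tag{10}$$

*A test with $R\le\ell$ keeps its radius.* Let $j$ be the level of such a test. Put $h=R/s_j$ and write $P_h(x+Ru)=x+b$. We show that $\|b\|\ge11R/48$. This is immediate if $\|b\|>\ell$, so assume $\|b\|\le\ell$.

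By (F2), $(Ru-b)/h\in\partial f(x+b)$. Applying (F1) at $x+b$ and $x+\ell w$ gives

$$\Big\langle\frac{Ru-b}h+\sigma w,\ b-\ell w\Big\rangle\ge0 .$$

Since $\langle w,b-\ell w\rangle\le0$, it follows that $\langle Ru-b,\,b-\ell w\rangle\ge0$. Expanding,

$$R\ell\langle u,w\rangle\le R\langle u,b\rangle+\ell\langle w,b\rangle-\|b\|^2\le2\ell\|b\|.$$

By (10), $\|b\|\ge11R/48$. The test is accurate, so its output is at distance at least $11R/48-R/96>R/5$ from $x$. The radius is kept.

*Contradiction.* The radius starts at $D\ge\ell$ and is halved only while it exceeds $\ell$. Its final value therefore exceeds $\ell/2$. Then $r_{k-1}\ge2R>\ell$, contrary to $r_{k-1}<\ell$. ∎

### Proof of Lemma 3

Write $x=x_{k-1}$. The radius never increases within a round, so it suffices to bound it just after the test of level $i$.

If all the tests of levels $N,\dots,i$ halve the radius, it equals

$$2^{i-N}\,\frac D2\le2^{i-N}\omega(2s_N)\le W_i .$$

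Otherwise, consider the last of these tests that keeps its radius. Let $j$ be its level and $R'$ its radius, which plays the role of the helpful arm. The radius after level $i$ is $2^{i-j}R'$. By the definition of $W_i$, it is enough to prove

$$R'\le12\max\{\|x-x^*\|,\ \omega(2s_j)\}. \tag{11}$$

Assume $\|x-x^*\|<R'/12$, since otherwise (11) holds. Put $h=R'/s_j$ and $p=P_h(x+R'u)$. The test was accurate and kept its radius, so

$$\|p-x\|\ge R'/5-R'/96\ge R'/6 .$$

Hence $\|p-x^*\|\ge R'/12$. On the other hand, (F2), (F3) and $\|u\|\le1$ give

$$\Delta(p)\|p-x^*\|\le\frac{\langle x+R'u-p,\ p-x^*\rangle}h\le\frac{\langle x+R'u-x^*,\ p-x^*\rangle}h\le2s_j\|p-x^*\|.$$

Thus $\Delta(p)\le2s_j$, and so $R'/12\le\|p-x^*\|\le\omega(2s_j)$. This proves (11). ∎

## Appendix C: Proofs of the Remaining Results

### Proof of Corollary 1

Condition (1) gives $\|x-x^*\|\le(\Delta(x)/\lambda)^q$. Substituting $t=(T\Delta(x)^2/G^2)^{1/4}$,

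$$D_T\le\Big(\frac G{\lambda\sqrt T}\Big)^q\sup_{t\ge0}t^{2q}e^{-t/205}=\Big(\frac G{\lambda\sqrt T}\Big)^q\Big(\frac{410q}e\Big)^{2q}.$$

Apply Theorem 1, using $410/e<151$ and $1+q=\kappa/(\kappa-1)$. If $\kappa\ge2$, then $q\le1$, which gives the last claim. ∎

### Proof of Theorem 2

In the budget calculation of Lemma 1, the bound on the number of runs is multiplied by $L$ and the bound on their length is divided by $L$. The budget is therefore respected.

A pull of level $j$ now fails with probability at most $4^{-m}=2^{-16jL}$. Hence

$$\mathbb P(J>0)\le\sum_{j\ge1}2^{-15jL}\le e^{-L}\le\delta/2 .$$

Lemmas 2 and 3 and statement (4) are unchanged. On the event $J=0$, the point $y=P_{r_0/s_0}(x_0)$ lies in $\mathcal X\cap B(x_0,r_0)$. It satisfies $f(y)-f^*\le s_0W_0$, and $r_0\le96W_0$.

In the final run, the right side of (8) is at most $r_0\sqrt n$. The martingale differences $\langle\mathbb E[g_t\mid\text{past}]-g_t,\ z_t-y\rangle$ have absolute value at most $4r_0$. By the Azuma–Hoeffding inequality, their sum exceeds $4r_0\sqrt{2nL}$ with probability at most $e^{-L}\le\delta/2$. Outside the two failure events,

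$$f(\hat x)-f^*\le s_0W_0+\frac{r_0\,(1+4\sqrt{2L})}{\sqrt n}\le97\,s_0W_0 .$$

Finally, $s_0=9\cdot10^4\sqrt{L/T}$, and (9) becomes $W_0\le8D_{T/L}$. ∎

### Proof of Theorem 3

Replace $\partial f(x)$ by $A(x)=F(x)+N_{\mathcal X}(x)$, where $N_{\mathcal X}$ is the normal cone. This operator is monotone, so (F1) holds.

Define $P_h(z)$ as the solution of $p=\Pi(z-hF(p))$. A solution exists by Brouwer's theorem. It satisfies $(z-p)/h\in A(p)$, and is unique by (F1). Thus (F2) holds with $v=F(p)$.

For $v\in A(p)$, the definition of the normal cone gives $\langle v,p-x^*\rangle\ge\langle F(p),p-x^*\rangle$. This is (F3) for the new gap, which takes values in $[0,1]$.

Lemmas 1–3 and the derivations of (3), (4), (5) and (9) use only these facts and the assumptions on the oracle. They therefore give

$$\mathbb E\|x_0-x^*\|^2\le96^2\,W_0^2\;\mathbb E\big[9216^{J}\big]\le1.4\,(96\cdot8\,D_T)^2\le(1000\,D_T)^2 .$$

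∎
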